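\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\TV}{d_{\mathrm{TV}}}

\begin{document}

\title[Blind inference for an urn with multidrawing]{Sharp limits of blind inference for an urn\\ with random multidrawing and random addition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The estimators and the test of Crimaldi, Louis and Minelli for the reinforcement means $m_A\ge m_B$ of a two-color urn use the colors of the sampled balls. We determine how far such results extend to an observer who sees only the sample sizes and the total number of balls. The reinforcement pairs are i.i.d.\ and bounded, and the sample sizes follow a bounded, non-degenerate rule that ignores the colors. Apart from an explicit exception concerning the supports, an inequality $m_A>m_B$ can be consistently detected if and only if $m_A\le 2m_B$. When $m_B<m_A<2m_B$, outside the same exception and unless the second factor is a function of the first, the optimal rate of estimation of $m_B$ is $n^{m_B/m_A-1/2}$. For a constant sample size smaller than the largest reinforcement, the optimal separation rate around equal, fully supported reinforcements is $n^{-1/4}$. For single drawings we also find the exact maximin local power among the tests whose level holds stably.
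\end{abstract}

\maketitle

\noindent\textbf{Keywords.} Multiple drawing urn; Randomly reinforced urn; Blinded data; Phase transition; Minimax lower bound; Hypothesis testing; Response-adaptive design.

\section{Introduction}

In a randomly reinforced urn, a color that is drawn becomes more likely to be drawn again. We consider two colors, $A$ and $B$. At time $n$ a sample of $N_n$ balls is taken, of which $X_n$ have color $A$. The sample is put back, together with $A_nX_n$ new balls of color $A$ and $B_n(N_n-X_n)$ new balls of color $B$. The factors $A_n$ and $B_n$ are random and possibly correlated, and the statistical problem is to compare their means $m_A\geq m_B$. We write $\rho=m_B/m_A$.

For $N_n=1$, May and Flournoy \cite{MF} showed that color $B$ is drawn about $n^\rho$ times, and they obtained asymptotically normal estimators and a test of $m_A=m_B$. Crimaldi, Louis and Minelli \cite{CLM} developed this theory for the model with random multiple drawing that they had introduced in \cite{CLM0}. Their estimator of $m_B$ has rate $n^{\rho/2}$, and their test is consistent however small $\rho$ is. Several colors and unbounded factors are treated in \cite{YHLB}, and sequential tests for a related bandit scheme in \cite{YYJ}.

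All these procedures require the color of each sampled ball. We ask how much of the theory survives for a \emph{blind} observer, who sees only $N_n$ and the total number of balls. This is the position of a biologist who counts a population without being able to tell its two strains apart. It is also that of an analyst who receives the responses of an adaptive trial without the treatment labels. If single units were allocated with a fixed probability, these responses would be an i.i.d.\ sample from a mixture, and no comparison would be possible without further assumptions. In the urn, the allocation drifts towards the better color and leaves a trend in the pooled data.

We assume i.i.d.\ bounded reinforcement pairs and the sampling rules of Section~\ref{model}. We call the reinforcement law \emph{revealing} if one ball of color $B$ in the sample can produce a total addition that a sample of the same size, all of color $A$, cannot produce. For single drawings, this means that $B_n$ can take a value that $A_n$ never takes. Our results are the following.

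\begin{itemize}
\item (Threshold.) A law with $m_A>m_B$ can be consistently distinguished from the hypothesis $m_A=m_B$ if and only if it is revealing or $m_A\le 2m_B$. A single test, and a single pair of strongly consistent estimators, work in all these cases. Thus, among non-revealing laws, it is the \emph{large} differences that cannot be detected consistently.
\item (Estimation.) For $1/2<\rho<1$, the mean $m_B$ can be estimated at rate $n^{\rho-1/2}$. This rate is optimal at every non-revealing law under which $B_n$ is not a function of $A_n$.
\item (Test.) For a constant sample size, a trend test has non-trivial power when $m_A-m_B=tn^{-1/4}$. This order is optimal around laws with $A_n=B_n$ and full support, if the sample size is smaller than the largest reinforcement. For single drawings, the test attains the maximin local power among tests whose level also holds conditionally on each initial segment of the data.
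\end{itemize}

The value $1/2$ comes from the series $\sum_n n^{2(\rho-1)}$, as in Kakutani's dichotomy \cite{Kak}. The same ratio of growth rates is known to govern the fluctuations of many urns \cite{Jan}. In our problem the perturbation is a hidden process that depends on the observed one, and the sharp rates require two further arguments. For estimation we couple two urns that have the same totals. For the test we absorb the early fluctuations of the composition into a nuisance parameter.

Related thresholds for hidden structures are known for randomly tossed coins \cite{HK,LPP} and for Galton--Watson trees with unobserved types \cite{AH}. The non-existence of consistent estimators based on population sizes is studied in \cite{BHK} for controlled branching processes. The order $n^{-1/4}$ is familiar from finite mixtures \cite{Chen}, and tests for i.i.d.\ pairs without labels are studied in \cite{DK}. We know of no earlier result on blind inference for a reinforced urn.

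Section~\ref{model} fixes the assumptions. Section~\ref{main} contains the threshold and the rate of estimation, and Section~\ref{test} the optimal test. Two estimates on the urn are proved in Appendix~\ref{tech}, and general tools are collected in Appendix~\ref{aux}.

\section{Model specification}\label{model}

Fix integers $a,b\ge1$ and $C\ge2$, the set $I=\{1,\dots,C\}$, and a non-empty set $\K\subset\{1,\dots,a\wedge C\}$ of sample sizes. The numbers of balls of colors $A$ and $B$ at time $n$ are
\[
H_n=a+\sum_{j\le n}A_jX_j,\qquad K_n=b+\sum_{j\le n}B_j(N_j-X_j).
\]
We put
\[
S_n=H_n+K_n,\quad Z_n=H_n/S_n,\quad y_n=1-Z_n,\quad D_n=S_n-S_{n-1},\quad T_n=\sum_{j\le n}N_j.
\]
The $\sigma$-field $\F_n$ is generated by $(N_j,X_j,A_j,B_j)_{j\le n}$. The \emph{record} at time $n$ is $O_n=(N_j,D_j)_{j\le n}$, and a test or estimator is \emph{blind} if it is a function of $O_n$. Tests may be randomized. We assume the following.

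\begin{itemize}
\item[(A1)] The law of $N_n$ given $\F_{n-1}$ is a fixed function of $O_{n-1}$. It is carried by $\K$, and it gives mass at least $c_0>0$ to each point of $\K$.
\item[(A2)] Given $\F_{n-1}$ and $N_n$, the variable $X_n$ counts the balls of color $A$ in a sample of size $N_n$ drawn without replacement.
\item[(A3)] The pair $(A_n,B_n)$ is independent of $\F_{n-1}\vee\sigma(N_n,X_n)$. Its law $\nu$ on $I^2$ does not depend on $n$.
\end{itemize}

This is a submodel of the one in \cite{CLM}, and it contains the example simulated there. Assumption (A1) allows constant, i.i.d.\ and adaptive sample sizes.

The unknown is $\nu$. We write $P_\nu$ for the corresponding probability, $P^n_\nu$ for the law of $O_n$, and $P^\infty_\nu$ for the law of the infinite record. A generic pair with law $\nu$ is denoted by $(A,B)$. We label the colors so that $m_A\ge m_B$, and set $\delta=m_A-m_B$. For a probability vector $p$ on $I$, let $[p]$ be the law of $(A,A)$ when $A$ has law $p$. Under $P_{[p]}$ the means are equal and the ratios $D_j/N_j$ are i.i.d.\ with law $p$.

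\begin{definition}
A pair $(k,d)$ with $k\in\K$ is \emph{regular} if $P(kA=d)>0$, and \emph{irregular} otherwise. A law $\nu$ with $m_A>m_B$ is \emph{revealing} if, for some $k\in\K$, the pair $(k,(k-1)A+B)$ is irregular with positive probability.
\end{definition}

Suppose that color $B$ has proportion $y$. A sample of size $k$ contains a ball of that color with probability at most $ky$, and two or more with probability at most $k^2y^2$. Therefore
\begin{equation}\label{irr}
P_\nu\big((N_j,D_j)\text{ is irregular}\mid\F_{j-1},N_j\big)\le C^2y_{j-1}^2
\quad\text{if $\nu$ is not revealing.}
\end{equation}

We write $u_n\asymp u_n'$ if the ratio is eventually bounded above and below by positive, possibly random, constants. By Lemma~\ref{growth}, almost surely $y_n\asymp n^{\rho-1}$ if $\rho<1$, while $Z_n\to Z\in(0,1)$ if $\rho=1$. The letter $c$ denotes constants that may change from line to line, and $\TV$ is the total variation distance. The symbol $h_j^2$ always denotes the squared Hellinger distance between the two conditional laws being compared at step $j$, as in Lemma~\ref{hell}.

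\section{Main results}\label{main}

\begin{theorem}[Threshold for blind inference]\label{threshold}\
\begin{itemize}
\item[(i)] There are blind tests and blind estimators of $(m_A,m_B)$, not depending on $\nu$, with the following almost sure properties. If $m_A=m_B$, the tests eventually accept. If $m_B<m_A\le2m_B$, or if $\nu$ is revealing, they eventually reject. In all these cases the estimators converge to $(m_A,m_B)$.
\item[(ii)] Suppose that $m_A>2m_B$ and $\nu$ is not revealing, and let $p$ be the law of $A$. Then $P^\infty_{[p]}\ll P^\infty_\nu$, and the two laws are equivalent if $\K=\{1\}$. Consequently, blind tests whose power at $\nu$ tends to $1$ also reject the null law $[p]$ with probability tending to $1$, and no blind estimator of $m_B$ is consistent at both $\nu$ and $[p]$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $r_n=S_n/T_n$ and
\[
G_n=\sum_{j\le\sqrt n}j^{-3/2}(r_nT_j-S_j).
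\]
Let $F_n(k,d)$ be the number of $j\le n$ with $(N_j,D_j)=(k,d)$. Let $F_n^*$ be the largest of these counts that does not exceed $n/\ln n$. For $n\ge3$ put
\[
\rho_n'=\frac12+\frac{2\ln G_n}{\ln n}\ \text{ if } G_n>(\ln n)^{3/4},
\qquad
\rho_n''=\frac{\ln F_n^*}{\ln n}\ \text{ if } F_n^*>\ln n,
\]
each being $0$ otherwise. We reject when $\rho_n'\vee\rho_n''>0$. We estimate $m_A$ by $r_n$. We estimate $m_B$ by $r_n(\rho_n'\vee\rho_n'')$ in case of rejection, and by $r_n$ otherwise. All the asymptotic statements below hold almost surely.

We have
\[
S_j=m_AT_j+M_j-W_j,\qquad W_j=\delta\sum_{i\le j}N_iy_{i-1},
\]
where $M$ is a martingale with bounded increments. Here $W_j=0$ if $\rho=1$, and $W_j\asymp j^\rho$ otherwise. Azuma's inequality gives $M_j=O(\sqrt{j\ln j})$, so $r_n\to m_A$. With $c_j=\sum_{i\ge j}i^{-3/2}$, summation by parts gives
\[
\sum_{j\le J}j^{-3/2}M_j=c_1M_0+\sum_{j\le J}c_j(M_j-M_{j-1})-c_{J+1}M_J=o\big((\ln J)^{2/3}\big).
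\]
For the middle term we used $\sum_{j\geq2} c_j^2(\ln j)^{-4/3}<\infty$ and Kronecker's lemma. Moreover,
\[
r_nT_j-S_j=W_j-M_j+(M_n-W_n)T_j/T_n.
\]
The term containing $M_n$ contributes $O(n^{-1/4}\sqrt{\ln n})$ to $G_n$. If $\rho<1$, then $W_nT_j/T_n=o(W_j)$ uniformly in $j\le\sqrt n$. Hence
\[
G_n=(1+o(1))\sum_{j\le\sqrt n}j^{-3/2}W_j+o\big((\ln n)^{2/3}\big).
\]
The sum vanishes for $\rho=1$ and is bounded for $\rho<1/2$. It has order $\ln n$ for $\rho=1/2$, and order $n^{(\rho-1/2)/2}$ for $1/2<\rho<1$. Thus $\rho'_n\to\rho$ if $1/2\le\rho<1$, and $\rho_n'=0$ eventually in the other cases.

We apply Lemma~\ref{standard}(a) to the counts. If $\rho=1$, then $Z\in(0,1)$, so the conditional probability of a given pair $(k,d)$ is either always zero or eventually bounded away from zero. Hence $F_n^*$ is bounded and $\rho''_n=0$ eventually.

If $\rho<1$, regular pairs have counts of order $n$. Irregular pairs require a ball of color $B$, so their counts are $O(n^\rho)$. Hence $\limsup\rho_n''\le\rho$. If $\nu$ is revealing, some irregular pair has conditional probability of order $y_{j-1}$ at time $j$, and then $\rho_n''\to\rho$. This proves (i).

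\smallskip
(ii) Compare the law of $(N_j,D_j)$ given $\F_{j-1}$ with the law obtained by drawing $N_j$ from the sampling rule and $D_j/N_j$ independently from $p$. Given $N_j$, the two probabilities of a regular pair differ by at most $Cy_{j-1}$, and the second one is bounded below. Together with \eqref{irr}, this gives $h_j^2\le cy_{j-1}^2$.

Fix $\ell$ and $M>0$. By Lemma~\ref{growth}(a), with conditional probability at least $1-c/M^2$ given $\F_\ell$, we have $K_n/K_\ell\le e^M(H_n/H_\ell)^\rho$ for all $n\ge\ell$. The numbers $S_n$, $n\ge\ell$, are distinct integers greater than $H_\ell$. On that event, therefore,
\[
\sum_{n\ge\ell}y_n^2\le e^{2M}K_\ell^2H_\ell^{-2\rho}\sum_{s>H_\ell}s^{2\rho-2}\le\frac{e^{2M}}{1-2\rho}\,\frac{K_\ell^2}{H_\ell}.
\]
Let $\psi(x)=1\wedge\inf_{M>0}c\,(M^{-2}+e^M\sqrt x)$. This function is nondecreasing and tends to $0$ with $x$. Apply Lemma~\ref{hell} on finite horizons and let the horizon tend to infinity. For every event $E$ of the infinite record we obtain
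\begin{equation}\label{merge}
\big|P_\nu(E\mid\F_\ell)-P_{[p]}(E\mid O_\ell)\big|\le\psi(K_\ell^2/H_\ell),
\end{equation}
whenever the observed record $O_\ell$ has positive probability under $P_{[p]}$.

Let $o$ be any record of length $\ell$ with positive probability under $P_{[p]}$. Since $N_j\le a$, the event that $O_\ell=o$ and no ball of color $B$ has been drawn has positive probability under $P_\nu$. On this event $K_\ell=b$ and $H_\ell\ge\ell$. If $P_\nu(E)=0$, then \eqref{merge} gives $P_{[p]}(E\mid O_\ell=o)\le\psi(b^2/\ell)$. Averaging over $o$ and letting $\ell\to\infty$, we get $P_{[p]}(E)=0$.

If $\K=\{1\}$, every finite record that is possible under $P_\nu$ is possible under $P_{[p]}$. Then $P_{[p]}(E)=0$ implies $P_\nu(E)\le E_\nu[\psi(K_\ell^2/H_\ell)]$. This tends to $0$, because $K_\ell^2/H_\ell\asymp\ell^{2\rho-1}$.

Finally, by absolute continuity, blind statistics that converge in probability to a constant under $P_\nu$ converge to the same constant under $P_{[p]}$. Both consequences follow.
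\end{proof}

\noindent\textbf{Example.} Take $N_n=1$, and let $A$ and $B$ take values in $\{1,5\}$, with $P(A=5)=3/4$ and $P(B=5)=\beta<3/4$. Then $m_A=4$ and $m_B=1+4\beta$. A blind observer eventually detects the difference, and learns $\beta$, if $\beta\ge1/4$. All the values $\beta<1/4$ give equivalent laws for the infinite record, and these are equivalent to the law of an i.i.d.\ sequence.

\begin{remark}[Multiple drawing and correlation]
Suppose that $\K$ contains some $k\ge2$. If $A$ and $B$ are independent and $m_A>m_B$, then $\nu$ is revealing. Indeed, choose values $x\neq x'$ of $A$ and $B$ with $|x-x'|$ minimal. Then $x+(x'-x)/k$ is not a value of $A$. On the other hand, $\nu$ is not revealing if $A$ has support $I$ and every $k\in\K$ divides $A-B$. With multiple drawing, only dependence between the two factors can hide a difference.
\end{remark}

We turn to the rate of estimation. Suppose that $B$ is not a function of $A$. Then the support of $\nu$ contains two points $(x,x')$ and $(x,x'')$ with $x'<x''$. For small real $s$, let $\nu^s$ be obtained by moving the mass $s/(x''-x')$ from the first point to the second. This preserves the support and the law of $A$, and it changes $m_B$ into $m_B+s$.

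\begin{theorem}[Optimal rate of blind estimation]\label{rate}\
\begin{itemize}
\item[(i)] Let $\Theta$ be a compact subset of $\{(\alpha,\beta):\alpha/2<\beta<\alpha\}$. There are blind estimators with $\widetilde m_{B,n}-m_B=O_P(n^{1/2-\rho})$, uniformly over all $\nu$ with $(m_A,m_B)\in\Theta$.
\item[(ii)] Suppose that $1/2<\rho<1$, that $\nu$ is not revealing, and that $B$ is not a function of $A$. With $\Delta=\varepsilon n^{1/2-\rho}$, we have
\[
\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ \TV\big(P^n_\nu,P^n_{\nu^\Delta}\big)=0.
\]
In particular, for small $\varepsilon$ and large $n$, every blind estimator of $m_B$ errs by at least $\Delta/2$ with probability at least $1/3$ under one of these two laws.
\end{itemize}
\end{theorem}

\begin{proof}
(i) All the orders in this part are uniform over $\Theta$. For $0<\beta<\alpha$, put
\[
\chi(r)=(\alpha-r)(r-\beta)^{-\beta/\alpha},\qquad r>\beta.
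\]
Since $\chi'(r)=-(1-\beta/\alpha)\,r\,(r-\beta)^{-1-\beta/\alpha}$, this is a diffeomorphism onto $\mathbb R$. Define $f$ by $\chi(f(r))=2^{\beta/\alpha-1}\chi(r)$. It is smooth in $(\alpha,\beta,r)$, with $f(\alpha)=\alpha$ and $f'(\alpha)=2^{\beta/\alpha-1}$. Set
\[
\Psi(\alpha,\beta,r)=\Big(r,\ f(r)-r,\ \frac{f(f(r))-f(r)}{f(r)-r}\Big).
\]
The last coordinate is a divided difference of $f$, so it extends smoothly to $r=\alpha$. In the variables $(\alpha,\beta,e)$, with $e=\alpha-r$,
\[
\Psi=\big(\alpha-e,\ (1-2^{\beta/\alpha-1})e+O(e^2),\ 2^{\beta/\alpha-1}+O(e)\big).
\]
On $\{e=0\}$ this map is injective and has non-singular Jacobian. It is therefore a diffeomorphism on a neighborhood of the compact set $\{(\alpha,\beta,\alpha):(\alpha,\beta)\in\Theta\}$.

Now take $(\alpha,\beta)=(m_A,m_B)$, and recall that $r_j=S_j/T_j$. The process $H_j/m_A+K_j/m_B-T_j$ is a martingale with bounded increments. By Doob's inequality, uniformly in $j\le n$,
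\[
T_j(m_A-r_j)=\frac{\delta K_j}{m_B}+O_P(\sqrt n),\qquad
T_j(r_j-m_B)=\frac{\delta H_j}{m_A}+O_P(\sqrt n).
\]
On the range $n/(4C)\le j\le n$, Lemma~\ref{growth}(b) shows that $m_A-r_j$ has exact order $n^{\rho-1}$ in probability. It also shows that $T_j^{1-\rho}\chi(r_j)$ is a constant multiple of $K_jH_j^{-\rho}$, up to a factor $1+O_P(n^{1/2-\rho})$. By Lemma~\ref{growth}(a), the oscillation of $\ln(K_jH_j^{-\rho})$ on this range is $O_P(n^{-\rho/2})$, which is of smaller order.

For $i=0,1,2$, let $r_{(i)}$ be the value of $r_j$ at the first time $j$ with $T_j\ge2^{i-2}n$. These times lie in the above range, and at them $T_j=2^{i-2}n+O(1)$. Hence, for $i=0,1$,
\[
\chi(r_{(i+1)})=2^{\rho-1}\chi(r_{(i)})\big(1+O_P(n^{1/2-\rho})\big),
\]
and so $r_{(i+1)}=f(r_{(i)})+O_P(n^{-1/2})$. Since $f(r_{(0)})-r_{(0)}$ has exact order $n^{\rho-1}$, it follows that
\[
\Big(r_{(0)},\ r_{(1)}-r_{(0)},\ \frac{r_{(2)}-r_{(1)}}{r_{(1)}-r_{(0)}}\Big)=\Psi(m_A,m_B,r_{(0)})+O_P(n^{1/2-\rho}).
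\]
The left side is a blind statistic. Let $\widetilde m_{B,n}$ be the second coordinate of its image under $\Psi^{-1}$, or $1$ if this is undefined. As $\Psi^{-1}$ is locally Lipschitz, (i) follows.

\smallskip
(ii) Increasing $m_B$ by $\Delta$ multiplies $K_n$ by about $1+(\Delta/m_A)\ln n$, so a direct comparison would lose a logarithm. We cancel this effect by an opposite perturbation at early times, where it cannot be noticed. Put
\[
L_0=\lceil\Delta^{-4/(3\rho)}\rceil,\qquad L_1=\lceil\Delta^{-5/(3\rho)}\rceil,\qquad \lambda_n=\frac{\ln(n/L_1)}{\ln(L_1/L_0)}.
\]
For large $n$ we have $L_1\le n^{5/6}$, and $\lambda_n$ has a finite limit that depends only on $\rho$. The \emph{auxiliary urn} uses the law $\nu^{s_j}$ at time $j$, where
\[
s_j=0\ \ (j\le L_0),\qquad s_j=-\lambda_n\Delta\ \ (L_0<j\le L_1),\qquad s_j=\Delta\ \ (j>L_1).
\]

\emph{Step 1: the auxiliary urn is close to the $\nu^\Delta$-urn.} From a given state, compare the two laws of $(N_j,D_j,K_j-K_{j-1})$. They coincide for $j>L_1$. For $j\le L_1$, the outcomes with no ball of color $B$ have equal probabilities, and the others have probabilities in ratio $1+O(\Delta)$. Thus $h_j^2=O(\Delta^2y_{j-1})$. Under $P_{\nu^\Delta}$, Lemma~\ref{growth}(b) gives
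\[
\sum_jh_j^2=O_P\big(\Delta^2L_1^{\rho+\Delta/m_A}\big)=O_P(\Delta^{1/3}).
\]
By Lemma~\ref{hell}, the total variation distance tends to $0$. It remains to compare the records of the $\nu$-urn and of the auxiliary urn.

\emph{Step 2: two urns with the same record.} We construct a process $(N_j,D_j,K_j,K'_j)$ with $K_0=K_0'=b$. At time $j$, draw $N_j$ from the sampling rule. Consider the $\nu$-urn with $K_{j-1}$ balls of color $B$ and the auxiliary urn with $K'_{j-1}$ such balls, both having $S_{j-1}$ balls in all. Let $\pi$ and $\pi'$ be the laws of $D_j$ in these two urns, and let $\kappa$ and $\kappa'$ denote their increments of color $B$.

Draw $D_j$ from $\pi$. Then draw $(\kappa,\kappa')$ from a maximal coupling of their conditional laws given $D_j$, an undefined conditional law being taken as the point mass at $0$. Call the resulting law $\mathbf P$, and define $\mathbf P'$ in the same way, with $D_j$ drawn from $\pi'$. Under $\mathbf P$ the process $(N,D,K)$ is the $\nu$-urn. Under $\mathbf P'$ the process $(N,D,K')$ is the auxiliary urn. It suffices to bound $\TV(\mathbf P,\mathbf P')$. Here $h_j^2$ is the squared Hellinger distance between $\pi$ and $\pi'$, averaged over $N_j$.

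We work under $\mathbf P$. Let $R_j=K_j'/K_j-1$, so that $R_j=h_j=0$ for $j\le L_0$. Fix $M$, and let $J$ be the first $j\ge L_0$ with
\[
|R_j|>\Delta\ln^2n\qquad\text{or}\qquad|\ln(K_j/j^\rho)|>M.
\]
From now on $n$ is large, and the constants may depend on $M$ but not on $\varepsilon$.

\emph{Step 3: one-step estimates.} Let $L_0<j\le J\wedge n$, and condition on the past and on $N_j=k$. Write $S,K,y,R$ for the values at time $j-1$, and put $\eta=|R|+\Delta$. Note that $K$ is large, while $y$ and $\eta$ are small. With falling factorials, the probability of drawing $i$ balls of color $B$ is
\[
\binom ki\frac{(K)_i\,(S-K)_{k-i}}{(S)_k}.
\]
Replacing $K$ by $K(1+R)$ multiplies it by $1+O(\eta)$ if $i\ge1$, and by $1+O(y\eta)$ if $i=0$. Replacing $\nu$ by $\nu^{s_j}$ multiplies probabilities by $1+O(\Delta)$, and has no effect on $(D_j,\kappa)$ if $i=0$.

Hence the joint laws of $D_j$ and the increment of color $B$ in the two urns are at distance $O(y\eta)$. In particular, $\kappa\ne\kappa'$ with probability $O(y\eta)$. Regular values have $\pi$-probability bounded below, so $\pi'/\pi=1+O(y\eta)$ on them. On irregular values $\pi'/\pi=1+O(\eta)$, and their total mass is $O(y^2)$ by \eqref{irr}. Consequently
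\begin{equation}\label{onestep}
h_j^2=O(y^2\eta^2),\quad E[\kappa]=km_By,\quad E[\kappa']=k(m_B+s_j)y(1+R)+O(y^2\eta).
\end{equation}

We have $R_j-R_{j-1}=U/(K+\kappa)$, where $U=\kappa'-(1+R)\kappa$ is bounded and $E|U|=O(y\eta)$. Therefore
\begin{align*}
E[R_j-R_{j-1}]&=\frac{ks_j}{S}+O\Big(\frac\eta S\Big(\Delta+y+\frac1K\Big)\Big),\\
E[(R_j-R_{j-1})^2]&=O\Big(\frac{\eta}{KS}\Big).
\end{align*}

\emph{Step 4: conclusion.} Up to time $J\wedge n$, the error terms in the conditional means add up to
\[
O\big(\Delta\ln^2n\,(\Delta\ln n+L_0^{\rho-1}+L_0^{-\rho})\big)=o(\Delta).
\]
The conditional variances add up to $O(\Delta L_0^{-\rho}\ln^2n)=o(\Delta^2)$. By Doob's inequality, with probability tending to $1$,
\begin{equation}\label{track}
\Big|R_j-\sum_{i\le j}s_iN_i/S_{i-1}\Big|\le\Delta\qquad\text{for all }j\le J\wedge n.
\end{equation}

Suppose that \eqref{track} holds and that the variable $\Xi$ of Lemma~\ref{growth}(b) is at most $M$. Then $R_j=O(\Delta\ln n)$ for $j\le J\wedge n$, which forces $J>n$. For $L_1\le j\le n$, the choice of $\lambda_n$ gives
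\[
R_j=\frac{\Delta}{m_A}\Big(-\lambda_n\ln\frac{L_1}{L_0}+\ln\frac j{L_1}\Big)+O(\Delta)=\frac\Delta{m_A}\ln\frac jn+O(\Delta).
\]
By \eqref{onestep},
\[
\sum_{j\le n}h_j^2\le c\Delta^2\Big(L_1^{2\rho-1}\ln^2n+\sum_{j\le n}j^{2\rho-2}\big(1+\ln^2(n/j)\big)\Big)\le c_M^2\,\varepsilon^2.
\]
Lemma~\ref{hell} yields $\limsup_n\TV(\mathbf P,\mathbf P')\le P_\nu(\Xi>M)+c_M\varepsilon$. Let $\varepsilon\to0$ and then $M\to\infty$. The statement on estimators follows, since no estimate is at distance less than $\Delta/2$ from both $m_B$ and $m_B+\Delta$.
\end{proof}

\section{Test}\label{test}

In this section $N_n=k$ is constant, and we study alternatives close to the null hypothesis. Put $Y_j=D_j/k$, $v(z)=z(1-z)$ and
\[
w_j=\ln j-\frac1n\sum_{i\le n}\ln i,\qquad
\zeta_n=\frac{\sum_{j\le n}w_jY_j}{\big(\sum_{j\le n}(Y_j-\overline Y_n)^2\big)^{1/2}},
\]
where $\overline Y_n$ is the empirical mean and $0/0=0$. The weights satisfy $\sum w_j=0$, $\max|w_j|\le\ln n$ and $n^{-1}\sum w_j^2\to1$. For $\theta\in(0,1)$, our critical region is $\{\zeta_n>q_{1-\theta}\}$, where $q_{1-\theta}=\Phi^{-1}(1-\theta)$ and $\Phi$ is the standard normal distribution function.

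\begin{theorem}[Level and local power]\label{power}
Let $\nu_n\to\nu$, where $\nu$ has both means equal to $m$ and is not a point mass. Suppose that $n^{1/4}\delta(\nu_n)\to t\in[0,\infty)$. Let $\sigma^2(z)$ be the variance of $(XA+(k-X)B)/k$, where $(A,B)$ has law $\nu$ and $X$ is an independent binomial variable with parameters $k$ and $z$. Then
\[
P_{\nu_n}(\zeta_n>q_{1-\theta})\longrightarrow E_\nu\Big[\Phi\Big(\frac{t^2Z(1-Z)}{m\,\sigma(Z)}-q_{1-\theta}\Big)\Big].
\]
If $t=0$, the convergence to $\theta$ also holds conditionally on any fixed initial record that has positive probability under $P_\nu$.
\end{theorem}

\begin{proof}
Let $L=\lceil n^{2/3}\rceil$. With the means of $\nu_n$, write $Y_j=m_B+\delta Z_{j-1}+e_j$, where the $e_j$ are bounded martingale differences. Put
\[
\epsilon_j=Z_{j-1}-Z_L-\frac{\delta}{m_A}v(Z_L)\ln\frac jL.
\]
These variables are bounded for $j\le L$, and $\|\epsilon_j\|_2=O(n^{-1/3})$ for $L<j\le n$ by Lemma~\ref{drift}. Hence $\delta n^{-1/2}\sum|w_j|\,\|\epsilon_j\|_2=O(n^{-1/12}\ln n)$. Since $\sum w_j=0$ and $\sum w_j\ln(j/L)=\sum w_j^2$, we get
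\[
\frac1{\sqrt n}\sum_{j\le n}w_jY_j=\frac{t^2v(Z_L)}m+\frac1{\sqrt n}\sum_{L<j\le n}w_je_j+o_P(1).
\]

For fixed $\ell$, the law of the first $\ell$ steps is continuous in the reinforcement law, and $\|Z_L-Z_\ell\|_2\le c\ell^{-1/2}+o(1)$. Thus the law of $Z_L$ under $P_{\nu_n}$ converges to that of $Z$ under $P_\nu$. The function $\sigma$ is continuous and positive on $(0,1)$, so $1/\sigma(Z_L)$ is bounded in probability.

By Lemma~\ref{drift} again, $E[e_j^2\mid\F_{j-1}]-\sigma^2(Z_L)$ tends to $0$ in mean, uniformly in $L<j\le n$. It follows that both
\[
\frac1n\sum_{L<j\le n}w_j^2E[e_j^2\mid\F_{j-1}]\qquad\text{and}\qquad\frac1n\sum_{j\le n}(Y_j-\overline Y_n)^2
\]
equal $\sigma^2(Z_L)+o_P(1)$. By Lemma~\ref{standard}(b), the variable $\sum_{L<j\le n}w_je_j/(\sqrt n\,\sigma(Z_L))$ is asymptotically standard normal. The same argument applies conditionally on any events in $\F_L$ whose probabilities are bounded away from $0$. This variable is therefore asymptotically independent of $(Z_L,O_\ell)$, and both claims follow.
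\end{proof}

Let $\mu$ be a probability vector with support $I$, mean $m$ and variance $\sigma^2$. We say that the tests $\phi_n$ have \emph{level $\theta$ at $\mu$} if $\limsup_nE_{[p_n]}[\phi_n]\le\theta$ whenever $p_n\to\mu$. The level is \emph{stable} if this also holds conditionally on each fixed initial record that is possible under $P_{[\mu]}$. This is the counterpart of the stable convergence used in \cite{CLM}. By Theorem~\ref{power}, our test has stable level $\theta$.

\begin{theorem}[Optimality]\label{optimal}
Let $k<C$ and $t>0$, and let $\phi_n$ be blind tests of level $\theta$ at $\mu$.
\begin{itemize}
\item[(i)] There are $\nu_n\to[\mu]$, with $\delta(\nu_n)=tn^{-1/4}$ for large $n$, such that
\[
\limsup_nE_{\nu_n}[\phi_n]\le\theta+ct^2,
\]
where $c$ depends only on $\mu$ and $k$.
\item[(ii)] If $k=1$ and the level is stable, such laws can be chosen with
\[
\limsup_nE_{\nu_n}[\phi_n]\le E_{[\mu]}\Big[\Phi\Big(\frac{t^2Z(1-Z)}{m\,\sigma}-q_{1-\theta}\Big)\Big].
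\]
The test based on $\zeta_n$ attains this value along every sequence $\nu_n\to[\mu]$ with $\delta(\nu_n)=tn^{-1/4}$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the alternatives.} We use a signed measure $\gamma$ on $I^2$ which has total mass $0$, is non-negative off the diagonal, is carried by pairs $(x,x')$ with $k\mid x-x'$, and satisfies $\sum(x-x')\gamma(x,x')=1$. For $k\ge2$, put mass $1/k$ at $(k+1,1)$ and mass $-1/k$ at $(1,1)$. For $k=1$, put
\[
f(x)=\frac{\mu(x)(x-m)}{\sigma^2},\qquad
\gamma(x,x')=\frac{f^+(x)f^-(x')}{\sum_if^+(i)}-f^-(x)\mathbf 1_{\{x=x'\}}.
\]
In this case the marginals of $\gamma$ are $f$ and $0$.

Let $\delta=tn^{-1/4}$ and $\nu_p=[p]+\delta\gamma$. For $p$ near $\mu$ and large $n$, this is a probability whose means differ by $\delta$. Let $g_i$ be the image of $\gamma$ under the map $(x,x')\mapsto(ix+(k-i)x')/k\in I$, and set
\[
g(z)=\sum_{i=0}^k\binom kiz^i(1-z)^{k-i}g_i,\qquad u(z)=\frac{t^2v(z)}m\,g'(z).
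\]
These are vectors indexed by $I$, with zero sum. Define $\Lambda(z)\geq0$ by $\Lambda(z)^2=\sum_xu(z)(x)^2/\mu(x)$. Then $\Lambda\le ct^2$, with $c$ depending only on $\mu$ and $k$. For $k=1$ we have $g'=f$, so $\Lambda(z)=t^2v(z)/(m\sigma)$. The hypergeometric and binomial laws at time $j$ differ by $O(1/j)$, whence
\begin{equation}\label{pred}
P_{\nu_p}(Y_j\in\cdot\mid\F_{j-1})=p+\delta g(Z_{j-1})+O(\delta/j).
\end{equation}

\emph{Step 2: a prior and a shift inequality.} Take $p=\mu+n^{-1/8}\xi$. Here $\xi$ is a random vector with zero sum, whose density on that hyperplane is the square of a fixed smooth function with compact support. Let $\overline P_n$ be the resulting law of $(Y_1,\dots,Y_n)$. It suffices to prove the two bounds for the power under $\overline P_n$, since some $p$ in the support of the prior gives at most the average power.

Let $\omega_L=(X_j,A_j,B_j)_{j\le L}$, and let $F(p,\omega_L)$ be the joint density of $p$ and $\omega_L$. The hypergeometric factors of $F$ do not depend on $p$. Thus $\nabla_p\ln F$ is the score of the prior plus a sum of $L$ bounded vectors, which are i.i.d.\ and centered given $p$. Its $L^2$ norm is at most $c(n^{1/8}+\sqrt L)$. If $s_1$ and $s_2$ are zero-sum vectors that depend only on $\omega_L$, then
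\[
\sum_{\omega_L}\int|F(p-s_1,\omega_L)-F(p-s_2,\omega_L)|\,dp\le E\big[\,|s_1-s_2|\,|\nabla_p\ln F|\,\big].
\]
By the Cauchy--Schwarz inequality, the laws of the shifted pairs satisfy
\begin{equation}\label{shift}
\TV\big((p+s_1,\omega_L),(p+s_2,\omega_L)\big)\le c\,\|s_1-s_2\|_2\,(n^{1/8}+\sqrt L).
\end{equation}

\emph{Step 3: reduction to independent observations.} Fix $\ell$ and let $L=\lceil\sqrt{\ell n}\,\rceil$. In this step $o(1)$ refers to $n\to\infty$, and the constants do not depend on $\ell$. We say that a block of observations \emph{follows $\Pi(p')$} if its entries are drawn independently, $Y_j$ having law $p'+n^{-1/2}w_ju(Z_\ell)$. Put
\[
s_1=\delta g(Z_L)-n^{-1/2}w_Lu(Z_L),\qquad s_2=\delta g(Z_\ell).
\]
We modify $\overline P_n$ four times, and measure each cost in total variation.

(a) Given $(p,\omega_L)$, let the block $L<j\le n$ follow $\Pi(p+s_1)$. We have $m_A=m+O(n^{-1/8})$ and $\ln(j/L)=w_j-w_L$. By Lemma~\ref{drift} and Taylor's formula for $g$, the law \eqref{pred} equals $p+s_1+n^{-1/2}w_ju(Z_L)$, up to an error whose $L^2$ norm is at most
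\[
c\big(\delta L^{-1/2}+\delta^3\ln^2n+\delta^2n^{-1/8}\ln n\big)\le cn^{-1/2}\big(\ell^{-1/4}+o(1)\big).
\]
Replacing $w_ju(Z_L)$ by $w_ju(Z_\ell)$ adds at most $cn^{-1/2}|w_j|(\ell^{-1/2}+o(1))$. All the masses are bounded below, so $E\sum h_j^2\le c\ell^{-1/2}+o(1)$. Lemma~\ref{hell}, applied conditionally, and Jensen's inequality bound the cost by $c\ell^{-1/6}+o(1)$.

(b) Let the same block follow $\Pi(p+s_2)$ instead. The record is obtained from $(p+s_1,\omega_L)$ before this change, and from $(p+s_2,\omega_L)$ after it, through the same Markov kernel. We have $\|s_1-s_2\|_2\le cn^{-1/4}(\ell^{-1/2}+o(1))$. By \eqref{shift}, the cost is at most $c\ell^{-1/4}+o(1)$.

(c) The law of the last block now depends only on $(p,\omega_\ell)$. Given this pair, let the block $\ell<j\le L$ follow $\Pi(p+s_2)$ as well. By \eqref{pred} and Lemma~\ref{drift}, the one-step laws change by at most $cn^{-1/4}(\ell^{-1/2}+o(1))$ in $L^2$. Summing over at most $L$ steps gives $E\sum h_j^2\le c\ell^{-1/2}+o(1)$. The cost is again at most $c\ell^{-1/6}+o(1)$.

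(d) Replace $p+s_2$ by $p$. This costs $o(1)$, by \eqref{shift} with $\ell$ in place of $L$. Then generate $\omega_\ell$ under $P_{[\mu]}$, independently of $p$. This also costs $o(1)$, because $\nu_p\to[\mu]$ uniformly over the prior.

We conclude that $\overline P_n$ is within $c\ell^{-1/6}+o(1)$ of the following law. Draw $\omega_\ell$ from $P_{[\mu]}$, draw $p$ independently from the prior, and let $Y_{\ell+1},\dots,Y_n$ follow $\Pi(p)$.

\emph{Step 4: the power.} Fix one of the finitely many values of $\omega_\ell$. Let $o$ be its record, and write $u=u(Z_\ell)$ and $\Lambda=\Lambda(Z_\ell)$. Take any $p_n\to\mu$. Under $P_{[p_n]}(\cdot\mid O_\ell=o)$, the later observations are i.i.d.\ with law $p_n$. The log-likelihood ratio of $\Pi(p_n)$ with respect to this law is
\[
\sum_{\ell<j\le n}\ln\Big(1+\frac{w_j\,u(Y_j)}{\sqrt n\,p_n(Y_j)}\Big).
\]
By Taylor's formula and Lindeberg's theorem, it converges in law to $\mathcal N(-\Lambda^2/2,\Lambda^2)$. We apply Lemma~\ref{standard}(c) along subsequences. Since $(p_n)$ is arbitrary, the resulting bounds are uniform over the support of the prior.

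We always have $\Phi(\Lambda+\Phi^{-1}(\alpha))\le\alpha+\Lambda$. So the power given $(p,\omega_\ell)$ is at most $E_{[p]}[\phi_n\mid O_\ell=o]+\Lambda+o(1)$. The laws of $O_\ell$ under $P_{[\mu]}$ and $P_{[p]}$ differ by $o(1)$. Averaging and letting $\ell\to\infty$ therefore gives (i).

If the level is stable, the power given $(p,\omega_\ell)$ is at most $\Phi(\Lambda-q_{1-\theta})+o(1)$. The upper limit of the power under $\overline P_n$ is then at most
\[
E_{[\mu]}\big[\Phi(\Lambda(Z_\ell)-q_{1-\theta})\big]+c\ell^{-1/6}.
\]
Letting $\ell\to\infty$ gives the bound in (ii). The last assertion is Theorem~\ref{power}, since $\sigma(z)=\sigma$ when $\nu=[\mu]$.
\end{proof}

\begin{remark}[Scope]
For $k\ge2$ we have found the optimal separation rate, but not the optimal constant. Our lower bounds involve only time-homogeneous laws, so they remain valid in the larger model of \cite{CLM}. Our procedures are justified only under (A1)--(A3). A common drift of the two means in time, which \cite{CLM} allows under the null hypothesis, would itself create a trend in the record.
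\end{remark}

\appendix

\section{Technical results}\label{tech}

In this appendix the constants depend only on $a$, $b$ and $C$. The first lemma is a uniform and quantitative form of the growth results in \cite{MF,CLM}. The use of logarithms comes from those papers, which in turn follow \cite{PV}.

\begin{lemma}\label{growth}
Let $\tau_n=\sum_{j\le n}N_j/S_{j-1}$.
\begin{itemize}
\item[(a)] The sequence $\ln K_n-\rho\ln H_n$ converges almost surely to a finite limit, and
\[
E\Big[\sup_{n\ge\ell}\Big|\ln\frac{K_n}{K_\ell}-\rho\ln\frac{H_n}{H_\ell}\Big|^2\ \Big|\ \F_\ell\Big]\le\frac c{K_\ell}+\frac c{H_\ell}.
\]
\item[(b)] We have $E_\nu[\Xi^2]\le c$, where
\[
\Xi=\sup_{n\ge1}\big(|m_A\tau_n-\ln n|+|\ln(H_n/n)|+|\ln(K_n/n^\rho)|\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $u_j=(K_j-K_{j-1})/K_{j-1}$. Its conditional mean given $\F_{j-1}$ and $N_j$ is $m_BN_j/S_{j-1}$. The non-zero $u_j$ occur at distinct integer values of $K_{j-1}$. Hence, on every path,
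\[
\sum_{j>\ell}u_j^2\le C^4\sum_{i\ge K_\ell}i^{-2}\le\frac{2C^4}{K_\ell}.
\]
Since $|\ln(1+u_j)-u_j|\le u_j^2/2$, the sequence $\ln K_n-m_B\tau_n$ is an $L^2$-bounded martingale plus an absolutely convergent series. By Doob's inequality,
\[
E\Big[\sup_{n\ge\ell}\big|\ln(K_n/K_\ell)-m_B(\tau_n-\tau_\ell)\big|^2\ \Big|\ \F_\ell\Big]\le c/K_\ell.
\]
The same holds with $H$ and $m_A$, and (a) follows by eliminating $\tau$.

Taking $\ell=0$, we see that
\[
\Xi_0=\sup_n\big(|\ln H_n-m_A\tau_n|+|\ln K_n-m_B\tau_n|\big)
\]
satisfies $E[\Xi_0^2]\le c$. As $m_B\le m_A$, we have $|\ln S_n-m_A\tau_n|\le\Xi_0+\ln2$. Together with $n\le S_n\le cn$, this gives $\Xi\le c(1+\Xi_0)$.
\end{proof}

\begin{lemma}\label{drift}
Suppose that the sample size is a constant $k$, that $n\geq3$ and that $\delta\ln n\le1$. For $1\le L<j\le n$,
\begin{gather*}
\|Z_{j-1}-Z_L\|_2\le c\,(L^{-1/2}+\delta\ln n),\\
\Big\|Z_{j-1}-Z_L-\frac\delta{m_A}v(Z_L)\ln\frac jL\Big\|_2\le c\,(L^{-1/2}+\delta^2\ln^2n).
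\end{gather*}
\end{lemma}

\begin{proof}
We have $Z_i-Z_{i-1}=U_i/S_i$, where
\[
U_i=(1-Z_{i-1})A_iX_i-Z_{i-1}B_i(k-X_i)
\]
is bounded and has conditional mean $k\delta v(Z_{i-1})$. Also $S_{i-1}\ge i$ and $1/S_i=1/S_{i-1}+O(i^{-2})$. Separating the martingale part, we get
\[
\Big\|Z_{j-1}-Z_L-\delta\sum_{L<i<j}\frac{k\,v(Z_{i-1})}{S_{i-1}}\Big\|_2\le cL^{-1/2}.
\]
This proves the first bound.

Next, $E[D_i\mid\F_{i-1}]=k(m_A-\delta y_{i-1})$ gives $\|S_{i-1}-km_Ai\|_2\le c(\sqrt i+\delta i)$. Hence
\[
\Big\|\frac k{S_{i-1}}-\frac1{m_Ai}\Big\|_2\le c\,(i^{-3/2}+\delta/i).
\]
In the sum above, replace $k/S_{i-1}$ by $1/(m_Ai)$. Then replace $v(Z_{i-1})$ by $v(Z_L)$, using the first bound, and finally $\sum_{L<i<j}1/i$ by $\ln(j/L)$. The total error is at most $c\,\delta\ln n\,(L^{-1/2}+\delta\ln n)$, which proves the second bound.
\end{proof}

\section{Some auxiliary results}\label{aux}

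The next lemma is a version of the classical bound on total variation by the Hellinger process \cite[Chapter~V]{JS}. We include the proof because our filtration may contain unobserved variables.

\begin{lemma}\label{hell}
Let $V_1,\dots,V_n$ be adapted to a filtration $(\mathcal E_j)$ of finite $\sigma$-fields. Let $P$ be their joint law, and let $\pi_j$ be the law of $V_j$ given $\mathcal E_{j-1}$. Let $Q$ be a law on sequences defined by finitely supported kernels $\pi_j'$, and put
\[
h_j^2=\sum_i\Big(\sqrt{\pi_j(i)}-\sqrt{\pi'_j(i\mid V_1,\dots,V_{j-1})}\Big)^2.
\]
Then, for every $x>0$,
\[
\TV(P,Q)\le\Pr\Big(\sum_jh_j^2>x\Big)+\sqrt x.
\]
In particular, $\TV(P,Q)\le2\,(E\sum_jh_j^2)^{1/3}$.
\end{lemma}

\begin{proof}
We may assume $x<1$. Suppose first that $\sum h_j^2\le x$ almost surely. We show by induction on $n$ that the affinity $\mathcal A(P,Q)=\sum\sqrt{PQ}$ is at least $1-x/2$. The affinity is concave in $P$, so we may condition on $\mathcal E_0$ and take $\pi_1$ and $h_1$ to be deterministic. The induction hypothesis, applied given $V_1=i$, yields
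\begin{align*}
\mathcal A(P,Q)&\ge\sum_i\sqrt{\pi_1(i)\pi_1'(i)}\,\Big(1-\frac{x-h_1^2}2\Big)\\
&=\Big(1-\frac{h_1^2}2\Big)\Big(1-\frac{x-h_1^2}2\Big)\ge1-\frac x2.
\end{align*}
Hence $\TV\le(1-\mathcal A^2)^{1/2}\le\sqrt x$.

In general, the first index at which the partial sums of the $h_j^2$ exceed $x$ is predictable. From that index on, generate the sequence with the kernels of $Q$. The first case applies to the modified sequence, which agrees with the original one outside $\{\sum h_j^2>x\}$. The last assertion follows from Markov's inequality.
\end{proof}

For the following standard facts, see \cite[Chapters~2 and~3]{HH} for (a) and (b), and \cite[Chapters~6 and~15]{vdV} for (c).

\begin{lemma}\label{standard}\
\begin{itemize}
\item[(a)] Let $E_j\in\F_j$. Almost surely, $\sum_{j\le n}\mathbf 1_{E_j}$ is bounded if $\sum_{j\le n}P(E_j\mid\F_{j-1})$ is bounded, and the two sums are asymptotically equivalent otherwise.
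\item[(b)] Suppose that a square-integrable martingale difference array satisfies the conditional Lindeberg condition, and that the row sums of its conditional variances tend to $1$ in probability. Then its row sums converge in law to $\mathcal N(0,1)$.
\item[(c)] Suppose that $\ln(dP_n'/dP_n)$ converges in law under $P_n$ to $\mathcal N(-\Lambda^2/2,\Lambda^2)$, and that the tests $\phi_n$ satisfy $E_{P_n}[\phi_n]\to\alpha$. Then $\limsup_nE_{P_n'}[\phi_n]\le\Phi(\Lambda+\Phi^{-1}(\alpha))$.
\end{itemize}
\end{lemma}

\end{document}
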